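# The reflexive Banach spaces that admit a convergent deterministic projection method for two closed convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deterministic methods that access two closed convex sets only through their metric projections are considered in a reflexive Banach space. A method that converges to a common point of every intersecting pair, bounded or not, is shown to exist if and only if the duality mapping has norm compact values. In dimension at least four, convergence to a best approximation from the intersection can be achieved weakly if and only if the norm is in addition strictly convex, and strongly if and only if it also has the Kadec–Klee property. Haugazeau-like methods suffice in these cases. In dimension at most three, a convergent best approximation method exists for every norm.

*Keywords:* Best approximation problem; Convex feasibility problem; Kadec–Klee property; Metric projection; Nearly smooth space; Strong convergence

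## 1. Introduction

Our standing assumption is that

$$X\neq\{0\}\text{ is a real reflexive Banach space with norm }\|\cdot\|,\text{ and }\|\cdot\|_\circ\text{ is an equivalent norm.}\tag{1}$$

A pair $(A,B)$ is called *consistent* if

$$A\text{ and }B\text{ are closed convex subsets of }X\text{ and }C=A\cap B\neq\varnothing.\tag{2}$$

With such a pair and a point $x\in X$ we associate the *best approximation problem*

$$\text{minimize }\varphi(z)=\|z-x\|_\circ\text{ over }z\in C.\tag{3}$$

For a nonempty closed convex set $S$, let $d_S(q)=\inf\|q-S\|$, and let $P_Sq$ be the nonempty set of points of $S$ at which this infimum is attained. We ask when (3) can be solved from $P_A$ and $P_B$ alone. The principal case is $\|\cdot\|_\circ=\|\cdot\|$. Allowing two norms shows which hypotheses belong to the projections and which to the objective.

In Hilbert space the answer is always affirmative. The following solution, due to Bauschke, Combettes, and Luke, is our starting point.

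**Fact 1.1.** *Let $X$ be a Hilbert space, let $\|\cdot\|_\circ=\|\cdot\|$, let $(A,B)$ be consistent, and set $T=\frac12(2P_A-I)(2P_B-I)+\frac12I$.*

(i) *$(P_BT^nx)_{n\in\mathbb N}$ is a bounded sequence whose weak cluster points belong to $C$.*

(ii) *Let $y_0=x$, and let $y_{n+1}$ be the projection of $x$ onto*
$$\{z\mid\langle z-y_n\mid x-y_n\rangle\leqslant0\ \text{ and }\ \langle z-Ty_n\mid y_n-Ty_n\rangle\leqslant0\}.$$
*Then $(P_By_n)_{n\in\mathbb N}$ converges strongly to the solution of (3).*

**Proof.** See [3, Fact 1.1 and Theorem 3.3]. □

The sequence in (i) need not converge strongly [4]. The remedy in (ii) goes back to Haugazeau [7], and it has been carried to Banach spaces under various sufficient conditions. Combettes [5] developed a general outer approximation scheme in reflexive spaces. Ohsawa and Takahashi [10] worked in smooth uniformly convex spaces. Kimura and Takahashi [8] treated reflexive, strictly convex spaces with the Kadec–Klee property and a Fréchet differentiable norm.

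The necessary conditions known to us concern particular sequences. Stiles showed that, in a strictly convex space of finite dimension, alternating projections onto two subspaces always converge to a common point exactly when the space is smooth (see [2]). By a theorem of Fan and Glicksberg [6], all minimizing sequences of all convex best approximation problems in $X$ converge exactly when the norm is strictly convex and has the Kadec–Klee property. Such results leave open whether a different algorithm could dispense with these hypotheses. It might, for instance, recover normal vectors from additional projections, or regularize in a better norm. We therefore admit every deterministic algorithm.

**Definition 1.2.** A *projection method* is a sequence of maps $M_n\colon X^{2n}\to X\times X$, $n\in\mathbb N$. A *run* of the method on $(A,B)$ is a sequence $(q_n,y_n,a_n,b_n)_{n\in\mathbb N}$ such that

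$$(q_n,y_n)=M_n(a_0,b_0,\ldots,a_{n-1},b_{n-1}),\qquad a_n\in P_Aq_n,\qquad b_n\in P_Bq_n.\tag{4}$$

We call $q_n$ the *query*, $a_n$ and $b_n$ the *answers*, and $y_n$ the *output*. A property holds *always* if it holds for every run on every consistent pair.

The maps $M_n$ may depend on $x$ and on both norms. Their memory, cost, and regularity are unrestricted. An iteration that needs finitely many queries per step fits (4) by repeating its outputs. If there are several nearest points, the method receives one of them and cannot choose which.

Our main result (Theorem 5.1) is the following classification. Here *nearly smooth* means that the norming functionals of each nonzero vector form a norm compact set.

| Some projection method always converges | if and only if |
|---|---|
| weakly (or strongly) to a point of $C$ | $\Vert\cdot\Vert$ is nearly smooth |
| weakly to a solution of (3) | $\dim X\leqslant3$, or $\Vert\cdot\Vert$ is nearly smooth and $\Vert\cdot\Vert_\circ$ is strictly convex |
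| strongly to a solution of (3) | $\dim X\leqslant3$, or $\Vert\cdot\Vert$ is nearly smooth and $\Vert\cdot\Vert_\circ$ is strictly convex and Kadec–Klee |

Without near smoothness, no projection method always achieves even the conclusion of Fact 1.1(i). This happens for uniformly convex norms on $\ell^2$ that are arbitrarily close to the usual one.

Section 2 describes the information carried by one projection. The convergent methods are constructed in Section 3, and the impossibility results are proved in Section 4. Section 5 assembles the classification and gives examples.

## 2. Geometry of nearest points

For $e\in X\setminus\{0\}$, set

$$J(e)=\{f\in X^*\mid\|f\|=1\text{ and }f(e)=\|e\|\}.\tag{5}$$

This set is nonempty, convex, and weakly compact.

**Definition 2.1.**

(i) The norm $\|\cdot\|$ is *nearly smooth* if $J(e)$ is norm compact for every $e\neq0$ (see, e.g., [1]).

(ii) A norm has the *Kadec–Klee property* if every weakly convergent sequence whose norms converge to the norm of its limit converges strongly.

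Smooth norms are nearly smooth, and so are all norms in finite dimension.

**Fact 2.2.** *$X$ has an equivalent norm that is strictly convex and has the Kadec–Klee property.*

**Proof.** By [14], $X$ has an equivalent locally uniformly convex norm, and such a norm has both properties. □

**Fact 2.3.** *Let $Y\neq\{0\}$ be a reflexive Banach space. Then the functionals that attain their norm at exactly one point of the closed unit ball of $Y$ are dense in $Y^*$.*

**Proof.** The reflexive space $Y^*$ is an Asplund space, so its norm is differentiable on a dense set [12, Chapter 2]. The subdifferential of this norm at $h\neq0$ is the set of unit vectors at which $h$ attains its norm. □

For $q$ and $a$ in $X$, set $H(q,a)=X$ if $q=a$, and otherwise

$$H(q,a)=\{z\in X\mid(\exists f\in J(q-a))\ \ f(z-a)\leqslant0\}.\tag{6}$$

In Hilbert space this is Haugazeau's halfspace. In general it is a union of halfspaces.

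**Proposition 2.4.** *Let $S$ be nonempty, closed, and convex, let $q\in X$, and let $a\in P_Sq$. Then:*

(i) *$S\subset H(q,a)$.*

(ii) *$d_S(q)\leqslant\|q-z\|$ for every $z\in H(q,a)$.*

(iii) *If $\|\cdot\|$ is nearly smooth, then $H(q,a)$ is weakly sequentially closed.*

**Proof.** We may assume that $r=\|q-a\|>0$.

(i): This is the classical Kolmogorov criterion. Separating $S$ from the open ball with center $q$ and radius $r$ gives a functional $f$ of norm one with $\sup f(S)\leqslant f(q)-r$. Since $a\in S$, it follows that $f(q-a)=r$. Hence $f\in J(q-a)$ and $\sup f(S)\leqslant f(a)$.

(ii): With $f$ as in (6), we have $\|q-z\|\geqslant f(q-a)-f(z-a)\geqslant r$.

(iii): Let $z_k\rightharpoonup z$, and let $f_k\in J(q-a)$ satisfy $f_k(z_k-a)\leqslant0$. A subsequence of $(f_k)$ converges strongly to some $f\in J(q-a)$, and so $f(z-a)\leqslant0$. □

Two observations on weakly null sequences will be needed in Section 4.

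**Lemma 2.5.** *Let $(v_k)$ be a weakly null sequence in a reflexive space $Y$ with $\inf_k\|v_k\|>0$. After passing to a subsequence, there is a weakly null sequence $(g_k)$ in $Y^*$ such that $g_k(v_k)=1$ for every $k$.*

**Proof.** Choose $f_k$ of norm one with $f_k(v_k)=\|v_k\|$. Along a subsequence, $f_k\rightharpoonup f$ and $f(v_k)\leqslant\|v_k\|/2$. Take $g_k=(f_k-f)/(\|v_k\|-f(v_k))$. □

**Lemma 2.6.** *Let $(w_k)$ be weakly null in $X^*$, and let $Q\subset X$ be finite. Then there are $k_0\in\mathbb N$ and numbers $\delta_{m,k}$, with $\lim_m\delta_{m,k}=0$ for each $k\leqslant k_0$, such that $w_m-\sum_{k\leqslant k_0}\delta_{m,k}w_k$ vanishes on $Q$ for every $m$.*

**Proof.** Finitely many of the restrictions $w_k|_Q$ form a basis of the span of all these restrictions in $\mathbb R^Q$. Since $w_m|_Q\to0$, its coordinates in this basis tend to zero. □

## 3. Two convergent methods

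Set $\Gamma_0=X$. For $n\in\mathbb N$, choose

$$y_n\in\operatorname*{argmin}_{\Gamma_n}\varphi.\tag{7}$$

Then query the points $q$ of a finite set $Q_n$, obtain answers $a_q\in P_Aq$ and $b_q\in P_Bq$, and put

$$\Gamma_{n+1}=\Gamma_n\cap\bigcap_{q\in Q_n}\big(H(q,a_q)\cap H(q,b_q)\big).\tag{8}$$

Here and below, ties between minimizers are broken by a fixed rule. For a smooth norm and $Q_n=\{y_n\}$, this is the known variant of Haugazeau's method in which all halfspaces are retained; compare [5, 8, 11, 13]. The proof below follows the same pattern, with Proposition 2.4(iii) taking the place of convexity of $\Gamma_n$.

**Theorem 3.1.** *Suppose that $\|\cdot\|$ is nearly smooth and that $\|\cdot\|_\circ$ is strictly convex. Let $(A,B)$ be consistent, and let $p$ be the solution of (3). Then (7)–(8) is well defined, and the following hold.*

(i) *If $\|\cdot\|_\circ$ has the Kadec–Klee property and $Q_n=\{y_n\}$ for every $n$, then $y_n\to p$.*

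(ii) *If $Q_n$ consists, for every $n$, of the convex combinations of $y_0,\ldots,y_n$ whose coefficients are multiples of $1/n!$, then $y_n\rightharpoonup p$.*

**Proof.** By Proposition 2.4, the decreasing sets $\Gamma_n$ contain $C$ and are weakly sequentially closed. Hence $y_n$ exists and $\varphi(y_n)\leqslant\varphi(p)$. In particular, $(y_n)$ is bounded.

Suppose that $y_{n_j}\rightharpoonup y$. Then $y$ belongs to every $\Gamma_n$, so

$$(\forall n\in\mathbb N)\quad\varphi(y_n)\leqslant\varphi(y)\leqslant\liminf_j\varphi(y_{n_j})\leqslant\varphi(p).\tag{9}$$

Let $Q=\bigcup_nQ_n$. Proposition 2.4(ii) gives $\max\{d_A(q),d_B(q)\}\leqslant\|q-y\|$ for all $q\in Q$. Thus, if $y$ lies in the norm closure of $Q$, then $y\in C$, and (9) forces $y=p$.

(i): By (9), $\varphi(y_{n_j})\to\varphi(y)$. The Kadec–Klee property gives $y_{n_j}\to y$, and therefore $y=p$. Every subsequence of $(y_n)$ thus has a further subsequence converging strongly to $p$.

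(ii): The set $Q$ contains all rational convex combinations of the points $y_n$. By Mazur's theorem, its norm closure contains $y$. Hence $p$ is the only weak cluster point of $(y_n)$. □

In low dimension, strict convexity can be dropped. We use Tikhonov regularization with a parameter determined by the answers.

**Theorem 3.2.** *Suppose that $\dim X\leqslant3$. Then some projection method always converges to a solution of (3).*

**Proof.** Fix a Euclidean norm $|\cdot|$ and a dense sequence $(q_n)$ in $X$. At stage $n$, obtain $a_n\in P_Aq_n$ and $b_n\in P_Bq_n$. Two more queries, at $a_n$ and $b_n$, reveal whether these points lie in $C$. The method therefore knows the sets

$$V_n=C\cap\{a_0,b_0,\ldots,a_n,b_n\},\qquad\Gamma_n=\bigcap_{k\leqslant n}\big(H(q_k,a_k)\cap H(q_k,b_k)\big).$$

Put
$$\mu_n=\min\varphi(\Gamma_n),\qquad\nu_n=\inf\varphi(V_n),\qquad K_n=\{z\in\Gamma_n\mid\varphi(z)\leqslant\mu_n+1\},$$
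where $\inf\varnothing=+\infty$. Let $\omega_n$ be the least number such that the compact set $K_n$ lies within Euclidean distance $\omega_n$ of a line. Define

$$\delta_n=\min\{\nu_n-\mu_n,\omega_n\},\qquad\varepsilon_n=\sqrt{\delta_n}+\frac1{n+1},\qquad y_n\in\operatorname*{argmin}_{\Gamma_n}\big(\varphi+\varepsilon_n|\cdot|^2\big).\tag{10}$$

Let $\mu$ be the optimal value of (3) and $S$ its solution set. Then $\mu_n\leqslant\mu\leqslant\nu_n$. By Proposition 2.4 and density, the closed sets $\Gamma_n$ decrease to $C$. Compactness now yields $\mu_n\to\mu$ and $\sup d_C(K_n)\to0$. We claim that

$$\delta_n\to0,\quad\text{and}\quad\mu-\mu_n=O(\delta_n)\text{ unless }S\text{ is a singleton}.\tag{11}$$

*Case 1: $\dim C\geqslant2$.* We first show that $\bigcup_nV_n$ is dense in $C$. This is clear if $\operatorname{int}C\neq\varnothing$. Otherwise $\dim X=3$ and the affine hull of $C$ is a plane $E$. Let $E_+$ be one of its open sides, and let $c$ be a relative interior point of $C$. A convex set that contains $C$ and meets $E_+$ contains all points of $E_+$ near $c$. Since $\operatorname{int}C=\varnothing$, one of the two sets, say $A$, misses $E_+$.

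Choose $q_{k_j}\in E_+$ with $q_{k_j}\to c$. Then $a_{k_j}\to c$. For large $j$, the segment $[q_{k_j},a_{k_j}]$ meets $E$ at a point of $C\subset A$. That point must be $a_{k_j}$, because $a_{k_j}$ is a nearest point. This proves density, and hence $\nu_n\to\mu$.

The set $\{z\in C\mid\varphi(z)\leqslant\mu+1/2\}$ contains three noncollinear points and is eventually contained in $K_n$. Therefore $\liminf\omega_n>0$. For large $n$ we thus have $\delta_n=\nu_n-\mu_n\geqslant\mu-\mu_n$, and (11) follows.

*Case 2: $\dim C\leqslant1$.* Then $\omega_n\to0$, so $\delta_n\to0$. Suppose that $S$ contains distinct points $c$ and $c'$. They belong to $K_n$ for large $n$. Choose $z_n\in K_n$ with $\varphi(z_n)=\mu_n$, and project $c,c',z_n$ orthogonally onto a line realizing $\omega_n$. For large $n$, the images satisfy $\bar z_n=(1-t_n)\bar c_n+t_n\bar c'_n$, and $(t_n)$ is bounded because $|\bar c_n-\bar c'_n|\to|c-c'|>0$. The point $z'_n=(1-t_n)c+t_nc'$ therefore satisfies

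$$|z_n-z'_n|\leqslant(1+|1-t_n|+|t_n|)\,\omega_n=O(\omega_n).$$

The convex function $\varphi$ equals $\mu$ on $[c,c']$, so $\varphi(z'_n)\geqslant\mu$. As $\varphi$ is Lipschitz continuous, $\mu-\mu_n=O(\omega_n)$. Since also $\mu-\mu_n\leqslant\nu_n-\mu_n$, we obtain (11).

Finally, let $p$ be the point of $S$ of least Euclidean norm. By (10),

$$\varphi(y_n)+\varepsilon_n|y_n|^2\leqslant\mu+\varepsilon_n|p|^2.\tag{12}$$

Since $\varepsilon_n\to0$, the sequence $(y_n)$ is bounded and its cluster points lie in $S$. If $S$ is not a singleton, (11) and (12) give
$$|y_n|^2\leqslant|p|^2+(\mu-\mu_n)/\varepsilon_n=|p|^2+O(\sqrt{\delta_n}).$$
In either case $y_n\to p$. □

## 4. Two obstructions

Both proofs in this section build the set $A$ while the method is running, in a way that preserves all earlier answers. This is the resisting oracle technique of Nemirovsky and Yudin [9]. Here it must produce a single consistent pair that accounts for an entire infinite run.

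The idea of the first proof is as follows. If all normals of $A$ belong to $-J(e)$, then projections can be taken along $e$, and each reveals only one number. We add constraints that push $C$ far away and wait for the method to follow. If $J(e)$ is not compact, these constraints can then be tilted so that $C$ returns and no previous answer changes.

**Theorem 4.1.** *Suppose that $\|\cdot\|$ is not nearly smooth. Then every projection method has a run, on a consistent pair in which $B$ is a hyperplane, whose outputs are unbounded or have a weak cluster point outside $C$.*

**Proof.** Assume that some method has no such run. Choose a unit vector $e$ for which $J(e)$ is not compact. There are $f_k$ and $f$ in $J(e)$ such that $w_k=f_k-f$ satisfies $w_k\rightharpoonup0$ and $\inf_k\|w_k\|>0$. Note that $\|w_k\|\leqslant2$ and $w_k(e)=0$. Set $B=\ker f$.

After passing to a subsequence, Lemma 2.5 provides $z_k\rightharpoonup0$ in $X$ with $w_k(z_k)=1$. Replacing $z_k$ by $z_k-f(z_k)e$, we may assume that $z_k\in B$. Let $\gamma=\sup_k\|z_k\|$.

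*Step 1: The sets.* Call an affine function a *constraint* if it can be written as

$$\ell=\alpha-\sum_{k\in\mathbb N}c_kw_k,\qquad\text{where }\alpha\in\mathbb R,\quad c_k>0\text{ for all }k,\quad\sum_kc_k\leqslant1.\tag{13}$$

Call it *light* if this can be done with $\sum_kc_k\leqslant1/4$. Let $(\ell_i)$ be a sequence of constraints that are all nonpositive at a common point of $B$, and put

$$\Phi=\max\{0,\sup_i\ell_i\},\qquad A=\{z\mid\Phi(z)\leqslant f(z)\}.\tag{14}$$

Then $(A,B)$ is consistent, and $C=\{z\in B\mid(\forall i)\ \ell_i(z)\leqslant0\}$.

For coefficients as in (13), we have $f+\sum_kc_kw_k\in J(e)$. Hence $\Phi-f$, which is finite on $C$, is finite and $1$-Lipschitz on $X$. Moreover, $(\Phi-f)(q+\lambda e)=(\Phi-f)(q)-\lambda$. It follows that

$$q+\max\{0,\Phi(q)-f(q)\}e\in P_Aq\qquad\text{and}\qquad q-f(q)e\in P_Bq.\tag{15}$$

A *state of length $n$* consists of constraints $\ell_0,\ldots,\ell_{n-1}$, a *witness* $p\in B$ at which they are all negative, and the first $n$ queries of the method with their answers. We require that, for $i<n$,

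$$\beta_i:=\max_{k<n}\ell_k(q_i)>0,\qquad a_i=q_i+\max\{0,\beta_i-f(q_i)\}e,\qquad b_i=q_i-f(q_i)e.\tag{16}$$

Such a state determines $q_n$ and $y_n$.

*Step 2: Adding a constraint.* Let a state of length $n$ with witness $p$ be given, and let $\lambda>0$. For large $k$, the point $p'=p+2\lambda z_k$ satisfies

$$(\forall i<n)\quad\ell_i(p')<0,\qquad\text{and}\qquad w_k(p')>\lambda>w_k(q_n).$$

Fix such a $k$. For small $\varepsilon\in\left]0,1/2\right]$, the functional $u=w_k+\varepsilon\sum_{m\in\mathbb N}2^{-m-1}w_m$ satisfies $u(p')>\lambda>u(q_n)$ and $\|u\|\leqslant3$.

For every sufficiently small $\eta>0$, the function $\ell_n=\eta(\lambda-u)$ is a light constraint and $\ell_n(q_i)\leqslant\beta_i$ for $i<n$. We also have $\ell_n(p')<0<\ell_n(q_n)$. Answering $q_n$ according to (16), we therefore obtain a state of length $n+1$ with witness $p'$, in which $\beta_0,\ldots,\beta_{n-1}$ are unchanged. It satisfies

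$$\|p'-p\|\leqslant2\gamma\lambda,\qquad\text{and}\qquad\ell_n(z)\leqslant0\ \Rightarrow\ \|z\|\geqslant\lambda/3.\tag{17}$$

*Step 3: Forcing a large output.* Let $j\in\mathbb N$, and take a state of length $n$ with witness $p$. Apply Step 2 indefinitely, with $\lambda=3(j+1)$ at time $n$ and with $\lambda=2^{-i}$ at each time $i>n$. Each time, choose $\eta$ so small that, for the original witness $p$,

$$(\forall i\geqslant n)\quad\ell_i(p)\leqslant2^{-j-2}.\tag{18}$$

By (17), the successive witnesses converge to a point of $B$ at which all the constraints are nonpositive. So (14) defines a consistent pair. Since $\Phi(q_i)=\beta_i$ for every $i$, (15) and (16) show that we have constructed a run on this pair.

By assumption, the outputs are bounded and have a weak cluster point in $C$. By (17), every point of $C$ has norm at least $j+1$. Hence $\|y_N\|>j$ for some $N>n$. We keep the state of length $N$ and discard its continuation.

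*Step 4: Bringing the witness back.* Apply Lemma 2.6 with $Q=\{q_0,\ldots,q_{N-1}\}$, and set

$$\zeta_m=\frac12\Big(w_m-\sum_{k\leqslant k_0}\delta_{m,k}w_k\Big),\qquad p_m=p+2^{-j}z_m\in B.$$

Then $\zeta_m$ vanishes on $Q$, $\zeta_m\rightharpoonup0$, and $\zeta_m(z_m)\to1/2$. For $n\leqslant i<N$ and large $m$, the function $\ell_i-\zeta_m$ is a constraint: its coefficients remain positive, and their sum tends to a number not exceeding $3/4$. Furthermore, as $m\to\infty$,

$$\begin{aligned}\ell_i(p_m)&\to\ell_i(p)<0&&(i<n),\\(\ell_i-\zeta_m)(p_m)&\to\ell_i(p)-2^{-j-1}<0&&(n\leqslant i<N),\end{aligned}$$

where the last inequality comes from (18).

Fix a large $m$, replace $\ell_i$ by $\ell_i-\zeta_m$ for $n\leqslant i<N$, and take $p_m$ as the witness. Nothing in (16) changes, because $\zeta_m$ vanishes on $Q$. We have thus extended the given state of length $n$, without altering its constraints or answers, to a state of length $N>n$ with $\|y_N\|>j$. The new witness lies within $2^{-j}\gamma$ of $p$.

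*Step 5: Conclusion.* Start from the state of length $0$ with witness $0$, and perform Steps 3 and 4 for $j=0,1,2,\ldots$ in turn. The witnesses obtained at the ends of these rounds form a Cauchy sequence. At its limit, all the retained constraints are nonpositive. As in Step 3, (14) defines a consistent pair on which the retained queries and answers form a run. Its outputs are unbounded, which is a contradiction. □

The second construction keeps the sets $C$ bounded. It moves the solution a fixed distance by ever smaller cuts, while withholding from the method any feasible point that would prevent a later cut.

**Theorem 4.2.** *Let $\dim X\geqslant4$. Suppose that a projection method converges weakly to a solution of (3) in every run on every consistent pair in which $A$ is bounded and $B$ is an affine hyperplane. Then $\|\cdot\|_\circ$ is strictly convex. If the convergence is strong in all these runs, then $\|\cdot\|_\circ$ has the Kadec–Klee property.*

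**Proof.** Assume that one of the two properties fails. Translating $x$, the sets, and the method, we may arrange that $\varphi(0)=1$ and that $\psi=\varphi-1$ satisfies, respectively, one of the following.

(I) There is $v\neq0$ with $\psi(2v)=\psi(-2v)=0$.

(II) There is a sequence $x_k\rightharpoonup0$ with $\inf_k\|x_k\|>0$ and $\psi(x_k)\to0$.

Set $L=\mathbb Rv$ in case (I) and $L=\{0\}$ in case (II). Note that $\psi(0)=0$ and $\psi(x)=-1$.

*Step 1: Coordinates.* Choose $h_0\in X^*\setminus\{0\}$ vanishing on $L$ and at $x$, and choose $z_0$ with $h_0(z_0)=1$. If $h\in L^\perp$ is close to $h_0$, then $u_1=x-(h(x)/h(z_0))z_0$ lies in $\ker h$ and satisfies $\psi(u_1)<0$. By Fact 2.3, we may choose such an $h$ that attains its norm at only one point of the unit ball of $X/L$. After normalizing $h$, there is a unit vector $e$ such that

$$\|h\|=h(e)=1,\qquad\{z\mid\|z\|=h(z)=1\}\subset e+L.\tag{19}$$

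Set $B=\ker h$ and $\pi z=z-h(z)e$. Then $\pi z\in P_Bz$.

The directional derivative $\psi'(0;u_1)$ is negative. Rescale $u_1$ so that it equals $-1$, and take a subgradient $-t_1$ of $\psi$ at $0$ that attains it. Then

$$t_1(u_1)=1\qquad\text{and}\qquad\psi\geqslant-t_1.\tag{20}$$

In particular, $t_1$ vanishes on $L$. Since $\dim X\geqslant4$, there is $u_2\in(B\cap\ker t_1)\setminus L$. As $u_2\notin L+\mathbb Ru_1$, there is $t_2\in X^*$ that vanishes on $L+\mathbb Ru_1$ and satisfies $t_2(u_2)=1$. The formula

$$\Pi z=\pi z-t_1(\pi z)u_1-t_2(\pi z)u_2$$

defines a bounded linear projection onto $W=B\cap\ker t_1\cap\ker t_2$. It annihilates $u_1$ and $u_2$, and $L\subset W$.

There are bounded sequences $(v_k)$ in $W$ and $(g_k)$ in $X^*$ such that

$$g_k=g_k\circ\Pi,\qquad g_k(v_k)=1,\qquad\limsup_k\psi(2v_k)\leqslant0.\tag{21}$$

In case (I), choose $g=g\circ\Pi$ with $g(v)=1$, and set $v_k=(-1)^kv$ and $g_k=(-1)^kg$.

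In case (II), $r_k=\Pi x_k-x_k$ tends strongly to $0$, because $I-\Pi$ has finite rank. Set $v_k=\Pi x_k/4$. Then $v_k\rightharpoonup0$, $\liminf\|v_k\|>0$, and
$$\psi(2v_k)\leqslant\tfrac12\psi(x_k)+\tfrac12\psi(r_k)\to0.$$
Pass to a subsequence, apply Lemma 2.5, and compose the resulting functionals with $\Pi$. This gives (21) with $g_k\rightharpoonup0$.

*Step 2: The intersections.* Let $Z$ be the closed convex hull of the points $v_k$, and put
$$\gamma=\sup_k\sup_{w\in Z}|g_k(w)|\geqslant1,\qquad\delta=\frac1{8\gamma}.$$
Choose $r>0$ with $\psi(ru_1)<-(1-\delta)r$. By continuity and convexity of $\psi$, there is a nondegenerate compact interval $I_0$ such that

$$(\forall\theta\in I_0)(\forall\rho\in[0,r])\quad\psi\big(\rho(u_1+\theta u_2)\big)\leqslant-(1-\delta)\rho.\tag{22}$$

Set $\varepsilon_k=3^{-k}r/(6\gamma)$. We may assume that $\psi(2v_k)\leqslant\delta\varepsilon_k$ for all $k$. This is automatic in case (I). In case (II) we pass to a further subsequence of $(v_k,g_k)$, keeping $Z$, $\gamma$, and $(\varepsilon_k)$ fixed.

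For a nonempty compact interval $I\subset I_0$, define

$$D_k(I)=\big\{w+\rho(u_1+\theta u_2)\ \big|\ w\in Z,\ \theta\in I,\ 0\leqslant\rho\leqslant\varepsilon_k(2\gamma+g_k(w))\big\}.\tag{23}$$

Equivalently, $D_k(I)$ consists of the points $z\in B$ such that
$$\Pi z\in Z,\qquad0\leqslant t_1(z)\leqslant\varepsilon_k(2\gamma+g_k(z)),\qquad t_1(z)\min I\leqslant t_2(z)\leqslant t_1(z)\max I.$$
Thus $D_k(I)$ is bounded, closed, and convex, and it contains $Z$. The upper bound on $\rho$ in (23) lies between $\gamma\varepsilon_k$ and $3\gamma\varepsilon_k$, so $D_{k+1}(I)\subset D_k(I)$.

We claim that, for every $\theta\in I_0$,

$$z\text{ minimizes }\psi\text{ over }D_k(\{\theta\})\quad\Rightarrow\quad g_k(z)>\tfrac12.\tag{24}$$

Indeed, let $\rho=\varepsilon_k(2\gamma+1)\leqslant r/2$. Comparing $z$ with $v_k+\rho(u_1+\theta u_2)\in D_k(\{\theta\})$ and using (20) and (22), we get

$$-\varepsilon_k(2\gamma+g_k(z))\leqslant-t_1(z)\leqslant\psi(z)\leqslant\tfrac12\psi(2v_k)+\tfrac12\psi\big(2\rho(u_1+\theta u_2)\big)\leqslant\tfrac12\delta\varepsilon_k-(1-\delta)\rho.$$

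Hence $g_k(z)\geqslant1-\delta(2\gamma+3/2)\geqslant9/16$.

*Step 3: The answers.* Given a nondecreasing sequence $(k_n)$ in $\mathbb N$, we construct a run in which every answer $a_i$ satisfies

$$h(a_i)>0\quad\text{or}\quad a_i\in Z.\tag{25}$$

Set $A_0=X$. Suppose that $I_n$ and $A_n$ have been chosen, and that $a_0,\ldots,a_{n-1}$ lie in $A_n$ and satisfy (25). The method supplies $q_n$.

Choose a nondegenerate compact interval $I_{n+1}\subset I_n$ of at most half the length of $I_n$. If $t_1(\pi q_n)\neq0$, choose it so that

$$t_2(\pi q_n)/t_1(\pi q_n)\notin I_{n+1}.\tag{26}$$

Put $C_n=D_{k_n}(I_{n+1})$. By (25) and the inclusion $Z\subset C_n$, there is $\eta_n>0$ such that the closed convex set

$$A_{n+1}=A_n\cap\{z\mid h(z)\geqslant\eta_nd_{C_n}(z)^2\}\tag{27}$$

contains $a_0,\ldots,a_{n-1}$. Since $C_n\subset\cdots\subset C_0$, we have $A_{n+1}\cap B=C_n$. Answer with $a_n\in P_{A_{n+1}}q_n$ and $b_n=\pi q_n$. If $q_n$ repeats an earlier query, the earlier answer is still a nearest point, and we repeat it.

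To verify (25) for $a_n$, note that $h(a_n)\geqslant0$, and suppose that $h(a_n)=0$. Then $a_n\in C_i$ for all $i\leqslant n$. Let $h(z)>0$. At the point $a_n+\lambda(z-a_n)$, the functional $h$ equals $\lambda h(z)$, whereas each $d_{C_i}^2$ is at most $\lambda^2\|z-a_n\|^2$. This point therefore lies in $A_{n+1}$ for small $\lambda>0$. As $a_n$ is a nearest point, convexity of the norm gives $\|q_n-z\|\geqslant\|q_n-a_n\|$. Taking the infimum over $z$ yields

$$\|a_n-q_n\|\leqslant\max\{0,-h(q_n)\}=\max\{0,h(a_n-q_n)\}.$$

By (19), $a_n\in\pi q_n+L$. Thus $t_1$ and $t_2$ take the same values at $a_n$ as at $\pi q_n$. Since $a_n\in D_{k_n}(I_{n+1})$, (26) forces $t_1(a_n)=0$, that is, $a_n\in Z$. This completes the induction.

Let $A=\bigcap_nA_n$. It is bounded, since $\eta_0d_{C_0}^2\leqslant h\leqslant d_{C_0}$ on $A$. We have $a_n\in A\subset A_{n+1}$, so $a_n\in P_Aq_n$. Finally, $A\cap B=\bigcap_nC_n\supset Z$. We have therefore obtained a run on a consistent pair of the required kind. If $k_n=k$ for all large $n$, then $A\cap B=D_k(\{\theta\})$, where $\{\theta\}=\bigcap_nI_n$.

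*Step 4: Conclusion.* Perform Step 3 with $k_n\equiv0$. By the hypothesis and (24), there is $n_0$ with $g_0(y_{n_0})>1/2$. Keep the choices made at times $n<n_0$, which determine $y_{n_0}$, and continue from there with $k_n=1$. For the same reason, there is $n_1>n_0$ with $g_1(y_{n_1})>1/2$. Keep the choices made at times $n<n_1$, continue with $k_n=2$, and so on.

The retained choices are again an instance of Step 3. They define a run, on a pair of the required kind, such that

$$(\forall k\in\mathbb N)\quad g_k(y_{n_k})>\tfrac12.$$

In case (I), $g_k=(-1)^kg$, so $(y_n)$ does not converge weakly. In case (II), $g_k\rightharpoonup0$, so $(y_n)$ does not converge strongly. This contradicts the respective hypothesis. □

## 5. Main result

**Theorem 5.1.** *Assume (1), and let $x\in X$.*

(i) *The following are equivalent.*

- (a) *For some projection method, the outputs are always bounded and their weak cluster points always lie in $C$.*
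- (b) *Some projection method always converges strongly to a point of $C$.*
- (c) *The norm $\|\cdot\|$ is nearly smooth.*

(ii) *Let $\dim X\geqslant4$. Some projection method always converges weakly to a solution of (3) if and only if $\|\cdot\|$ is nearly smooth and $\|\cdot\|_\circ$ is strictly convex.*

(iii) *Let $\dim X\geqslant4$. Some projection method always converges strongly to a solution of (3) if and only if $\|\cdot\|$ is nearly smooth and $\|\cdot\|_\circ$ is strictly convex and has the Kadec–Klee property. In that case, (7)–(8) with $Q_n=\{y_n\}$ is such a method.*

(iv) *Let $\dim X\leqslant3$. Then some projection method always converges strongly to a solution of (3).*

**Proof.** (i): Clearly (b) implies (a), and (a) implies (c) by Theorem 4.1. If (c) holds, apply Theorem 3.1(i) with the norm of Fact 2.2 in place of $\|\cdot\|_\circ$ to obtain (b).

(ii) and (iii): Sufficiency is Theorem 3.1. Conversely, either kind of convergence implies (a), and hence near smoothness. The conditions on $\|\cdot\|_\circ$ follow from Theorem 4.2.

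(iv): This is Theorem 3.2. □

**Remark 5.2.** We close with examples and with the limits of the result. In (i), (iii), and (iv), $X=\ell^2$ has the usual norm $|\cdot|$ and basis $(e_k)_{k\in\mathbb N}$. We write $z=(\xi_k)_{k\in\mathbb N}$ and $z'=z-\xi_0e_0$, and we take $\|\cdot\|_\circ=\|\cdot\|$.

(i) For $\varepsilon>0$, the norm $\|z\|=|z|+\varepsilon|z'|$ is uniformly convex, being the sum of a uniformly convex norm and a continuous seminorm. It satisfies $|z|\leqslant\|z\|\leqslant(1+\varepsilon)|z|$. The set $J(e_0)$ contains $e_0+\varepsilon e_k$ for every $k\geqslant1$, so it is not compact. Thus an arbitrarily small change of the Hilbert norm can leave no projection method that always solves the feasibility problem, even weakly.

(ii) The obstruction also occurs for a standard norm. Let $\Omega\subset\mathbb R^d$ be nonempty, bounded, and open, and equip $H^1(\Omega)$ with $\|u\|=\|u\|_{L^2}+\|\nabla u\|_{L^2}$. Choose $w_k\in H_0^1(\Omega)$ with orthonormal gradients. This sequence is bounded by Poincaré's inequality. The functionals
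$$f_k(u)=|\Omega|^{-1/2}\int_\Omega u+\int_\Omega\nabla w_k\cdot\nabla u$$
lie in $J(1)$, and $(f_k-f_l)(w_k)=1$ for $k\neq l$. Hence Theorem 5.1(i)(a) fails. For the equivalent norm $(\|u\|_{L^2}^2+\|\nabla u\|_{L^2}^2)^{1/2}$, Fact 1.1 applies.

(iii) The norm $\|z\|=|z|+|\xi_0|$ is uniformly convex and is not smooth. Each set $J(e)$ is a point or a segment, so a strongly convergent best approximation method exists. Smoothness itself is therefore not necessary in infinite dimension.

(iv) The norm given by $\|z\|^2=\max\{\xi_0^2,|z'|^2\}+\sum_k2^{-k}\xi_k^2$ is strictly convex, and again each $J(e)$ is a point or a segment. The sequence $(e_0+e_k)_{k\geqslant1}$ shows that the Kadec–Klee property fails. Here one method always converges weakly to the best approximation, and another always converges strongly to a point of $C$. No method always converges strongly to the best approximation.

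(v) In $\mathbb R^d$, a projection method that always converges to a best $\ell^\infty$ approximation from $A\cap B$ exists if and only if $d\leqslant3$. The same holds for $\ell^1$. Neither statement depends on the norm in which the projections are computed.

(vi) Theorem 5.1 concerns the information that projections provide, and it makes no claim about computational cost. For a nonsmooth norm, the subproblems (7) may be nonconvex. The sets in Theorem 4.1 are unbounded, and the classification for bounded pairs is not settled here. Randomized methods are not covered.
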